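# Beyond Rectangularity and Vertex Lists: A Law-Preserving Equivalence between Polytopic Robust POMDPs and Partially Observable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust partially observable Markov decision process (RPOMDP), an adversary chooses the transition probabilities from an uncertainty set. Latha, Reji, Žikelić and Krishna proved that RPOMDPs are equivalent to partially observable stochastic games (POSGs) under every law-invariant risk measure, provided that the uncertainty set is $(s,a)$-rectangular and its factors are given by vertex lists. They asked whether rectangularity can be dropped. We remove both assumptions. First, for an agent that remembers its own actions, we turn an RPOMDP whose uncertainty set is *any* rational polytope given by linear inequalities into a finite POSG, in polynomial time. The reduction preserves exactly the laws of the finite-horizon, total, long-run average and discounted rewards, with the discount applied once per simulated step. Second, the assumption on the agent is unnecessary when a common denominator of the vertices is given, which covers all previously treated models. Games of polynomial size exist even when the polytope is generated by the points that a nondeterministic circuit accepts. Third, we show that reductions which put the maximizer's strategies in bijection, as the earlier one does, require exponential size for polytopes given by inequalities.

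## 1 Introduction

Robust Markov decision processes [7, 8, 9] describe a decision maker who knows only a set containing the true transition probabilities. RPOMDPs [10, 3] also hide the current state. Since the probabilities are chosen adversarially, one would like to treat these models as finite games.

The umbrella theorem of Latha, Reji, Žikelić and Krishna [1, Theorem 1] does this in a strong sense. It gives reductions between RPOMDPs and POSGs that preserve the distribution of the reward, and so apply simultaneously to expectation, mean-variance, conditional value-at-risk and entropic risk. The theorem assumes that the adversary chooses independently at each state-action pair, and that the vertices of each local polytope are listed in the input. Its reduction gives the minimizer one action per listed vertex.

Both assumptions are restrictive. A shared parameter or a global error budget couples different states. Uncertainty sets are also usually specified by constraints, and then they can have exponentially many vertices. The extension beyond rectangularity is left open in [1].

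We prove the equivalence without either assumption and with polynomial overhead. In our game, the minimizer spells out a vertex bit by bit. A game with polynomially many states cannot store this vertex, so it can only make spot checks. Cheating cannot be deterred by a penalty, since an arbitrary risk measure need not rank a penalty as we intend. We therefore arrange that *every* string of bits, valid or not, produces transition probabilities lying exactly in the uncertainty set.

Our contributions are the following.

1. *Exact simulation of polytopes.* Every polytope of transition kernels described by linear inequalities, or by a nondeterministic circuit, has a finite simulator of polynomial size and fixed duration (Theorem 1).
2. *Equivalence without rectangularity or vertex lists.* Such RPOMDPs are equivalent to POSGs for all four reward objectives and every law-invariant risk measure, if the agent remembers its actions or a common denominator of the vertices is given (Theorem 2). The minimizer needs only two actions, so a single uncertain parameter is already universal (Corollary 1).
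3. *A lower bound.* In our general reduction, the maximizer helps to generate the transition probabilities. Without such help, exponential size is unavoidable (Theorem 3).

The larger scope has a price. Our forward reduction uses polynomial time rather than logarithmic space, and it produces a partially observable game even from a fully observable input. It also stretches one step into polynomially many moves $T$, rather than two. A discount factor $\gamma$ therefore becomes $\gamma^{1/T}$, where in [1] it becomes $\gamma^{1/2}$.

## 2 Preliminaries

We write $\Delta(Y)$ for the distributions on a finite set $Y$. Inequalities and absolute values of matrices are entrywise. Input numbers are rational and written in binary.

### 2.1 Robust POMDPs

**RPOMDPs.** Let $S$ and $A$ be finite sets of states and actions, and let $I=S\times A$. A *kernel* is a nonnegative $I\times S$ matrix whose rows sum to $1$. An RPOMDP is a tuple
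$$\mathcal M=(S,A,\mathcal P,s_0,\mathcal Z_{\mathsf a},\mathcal Z_{\mathsf e},r),$$
where $\mathcal P$ is a nonempty polytope of kernels and $s_0$ is the initial state. The reward function $r$ and the observation functions $\mathcal Z_{\mathsf a},\mathcal Z_{\mathsf e}$ of the agent and the environment are defined on transitions $(s,a,s')$. Observations of states, as in [1], are the special case that depends only on $s'$.

**Semantics.** We use the dynamic semantics of [1]. After $t$ steps, the histories $h^{\mathsf a}_t$ and $h^{\mathsf e}_t$ are the sequences of observations received so far. An agent strategy $\sigma$ maps histories to $\Delta(A)$, and an environment strategy $\pi$ maps histories to $\mathcal P$. A prefix ending in $s_t$ continues with $a\,s'$ with probability
$$\sigma(h^{\mathsf a}_t)(a)\cdot\pi(h^{\mathsf e}_t)\bigl((s_t,a),s'\bigr).$$

**Descriptions.** We allow two ways of specifying $\mathcal P$. Neither imposes a product structure.

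- A *linear description* is a rational system of linear inequalities in the entries of a kernel and in auxiliary variables. The set $\mathcal P$ is the projection of its solution set. Vertex lists and their products have such descriptions of polynomial size.
- A *circuit description* is a Boolean circuit $\Phi(k,W,y)$ reading a positive integer $k$, an integer matrix $W$ and a witness $y$. Let $V$ be the set of kernels $W/k$ that are accepted for some $y$. Then $\mathcal P=\operatorname{conv}V$.

For a linear description, the vertices have polynomial bit length, and both membership and the search for an optimal vertex take polynomial time [19]. It can therefore be converted into a circuit description in polynomial time.

An *optimization oracle* returns a point of $V$ maximizing a given rational linear function. Linear programming provides this oracle for linear descriptions. For circuit descriptions it can be implemented with an $\mathsf{NP}$ oracle.

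**Assumptions.** We call $\mathcal M$ *admissible* if at least one of the following holds.

- **(R)** The agent remembers its actions, that is, $\mathcal Z_{\mathsf a}(s,a,s')$ determines $a$.
- **(D)** The input contains an integer $D\ge1$, in binary, such that $Dv$ is integral for every vertex $v$ of $\mathcal P$.

Condition (R) is the usual convention for POMDPs and RPOMDPs [3]. Every model of [1] satisfies (D), with $D$ the product of the denominators in the input.

*Remark 1.* To let the environment also see the current action, replace $\mathcal P$ by the product, over $a\in A$, of its projections onto the rows $S\times\{a\}$. This preserves admissibility and enlarges either kind of description only polynomially.

### 2.2 Partially Observable Stochastic Games

An *alternating-control POSG* (ac-POSG) is a finite turn-based stochastic game in which $\mathsf{max}$ moves first and the players $\mathsf{max}$ and $\mathsf{min}$ alternate. It has action sets $A_{\mathsf{max}},A_{\mathsf{min}}$, a transition function $\delta$, rewards on transitions, and an observation function on states for each player. A strategy maps the player's sequence of observations to a distribution over actions. These are the *ordinary* strategies of [1]: neither player can condition on the hidden state.

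### 2.3 Reward Objectives and Risk Measures

For a reward sequence $(r_t)_{t\ge0}$, the four objectives are
$$\mathsf{Tot}_N=\sum_{t<N}r_t,\qquad \mathsf{Tot}=\sum_{t\ge0}r_t,\qquad \mathsf{Disc}_\gamma=\sum_{t\ge0}\gamma^tr_t,\qquad \mathsf{LimAvg}=\liminf_{n\to\infty}\frac1n\sum_{t<n}r_t,$$
with $0<\gamma<1$, and with nonnegative rewards in the case of $\mathsf{Tot}$. Let $\mathcal L^{\sigma,\pi}_X$ be the law of an objective $X$ under $(\sigma,\pi)$. A *law-invariant risk measure* is any map $\Psi$ from laws to $[-\infty,\infty]$. In either model,
$$\mathsf{Val}(\Psi,X)=\sup_\sigma\inf_\pi\Psi(\mathcal L^{\sigma,\pi}_X).$$
The strict and non-strict *threshold problems* compare this value with a given rational.

**Definition 1 (Law equivalence).** Two models, with objectives $X$ and $X'$, are *law equivalent* if there are strategy maps $\sigma\mapsto\sigma^+$, $\pi\mapsto\pi^+$ from the first to the second, and $\sigma'\mapsto\sigma'^-$, $\pi'\mapsto\pi'^-$ from the second to the first, such that for all strategies
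$$\mathcal L^{\sigma^+,\pi'}_{X'}=\mathcal L^{\sigma,\pi'^-}_X
\qquad\text{and}\qquad
\mathcal L^{\sigma',\pi^+}_{X'}=\mathcal L^{\sigma'^-,\pi}_X.\tag{1}$$

## 3 Exact Simulation of a Polytope

A *program* is a finite layered probabilistic automaton with rational transition probabilities. It has a start state for each row $i\in I$, reads one bit per layer, and finally outputs an element of $S$. Its size is the length of its explicit encoding.

Each layer has one of three fixed types. Its bit is entered by $\mathsf{min}$, is entered by $\mathsf{max}$, or is a *signal*: an independent fair bit shown only to $\mathsf{max}$. Write $x$, $y$ and $g$ for the three resulting strings. Fixing them and letting the start row vary gives an output kernel $Y(g,y,x)$.

The players do not see the program's state. A *plan of $\mathsf{min}$* is a product distribution on $x$. A *plan of $\mathsf{max}$* draws each bit of $y$ with a bias depending only on the earlier signals.

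**Definition 2 (Simulator).** A program is a *simulator* for $\mathcal P$ if it has the following two properties.

- **(S1)** There is a plan of $\mathsf{max}$ under which $\mathbb E_{g,y}\,Y(g,y,x)\in\mathcal P$ for every $x$.
- **(S2)** For every $P\in\mathcal P$, there is a plan of $\mathsf{min}$ under which $\mathbb E_x\,Y(g,y,x)=P$ for all $g$ and $y$.

It is *passive* if all bits are entered by $\mathsf{min}$.

Thus $\mathsf{max}$ can confine the kernel to $\mathcal P$, while $\mathsf{min}$ can force any point of $\mathcal P$. Because (S2) holds for each fixed $g$ and $y$, participation then tells $\mathsf{max}$ nothing about the output.

**Theorem 1 (Simulation).** Every polytope of kernels with a circuit description has a simulator of polynomial size, computable in polynomial time with an optimization oracle. Under (D), the simulator can be taken passive.

*Proof sketch.* The minimizer enters a long sequence of words. Each word proposes a kernel and supplies a certificate for it. Each has only a small chance of being used to sample the output, and a much larger chance of being tested.

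We design the tests so that the deviation of the proposed kernel from the affine hull of $\mathcal P$ is a linear combination of the test results. A failed test triggers a draw from a central kernel, adjusted by that test's share of the deviation. The adjustments cancel the deviation exactly, and the central kernel pulls the result into $\mathcal P$. If the vertices have no small common denominator, the two players jointly toss a coin that supplies the missing denominator. Appendix A gives the full proof. ∎

## 4 Equivalence of RPOMDPs and POSGs

### 4.1 From RPOMDPs to ac-POSGs

The forward construction runs the simulator once for each step of the RPOMDP.

**Definition 3 (Forward construction).** Let $\mathcal M$ be admissible. Take a simulator from Theorem 1, passive if (D) holds. Suppose that it reads $\ell$ bits, the last of which we may assume is not a signal. The game $\mathfrak G(\mathcal M)$ has
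$$A_{\mathsf{max}}=A\times\{0,1\},\qquad A_{\mathsf{min}}=\{0,1\},$$
and is played in rounds of $T=2\ell+2$ moves.

- *Start of a round.* The state records the current state $s$ of $\mathcal M$. Player $\mathsf{max}$ chooses $a\in A$, and $\mathsf{min}$ makes a dummy move. The simulator starts in row $(s,a)$, and the game remembers this row.
- *Simulation.* For each layer, $\mathsf{max}$ and then $\mathsf{min}$ enter a bit. The simulator reads the appropriate one, or a fresh fair bit in a signal layer. Unused components of actions are ignored. On output $s'$, the next round starts in the state $(s,a,s')$.
- *Observations.* In the state $(s,a,s')$, the players observe $\mathcal Z_{\mathsf a}(s,a,s')$ and $\mathcal Z_{\mathsf e}(s,a,s')$. In the state following a signal layer, $\mathsf{max}$ observes the signal. All other observations are blank.
- *Rewards.* Leaving $(s,a,s')$ earns $c\cdot r(s,a,s')$. All other moves earn $0$.

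The multiplier $c$ and the objective $X^{\mathcal G}$ of the game depend on $X$ as follows.

| $X$ | $\mathsf{Tot}_N$ | $\mathsf{Tot}$ | $\mathsf{LimAvg}$ | $\mathsf{Disc}_\gamma$ |
|---|---|---|---|---|
| $X^{\mathcal G}$ | $\mathsf{Tot}_{NT+1}$ | $\mathsf{Tot}$ | $\mathsf{LimAvg}$ | $\mathsf{Disc}_{\gamma^{1/T}}$ |
| $c$ | $1$ | $1$ | $T$ | $1/\gamma$ |

The discount factor $\gamma^{1/T}$ is specified by the pair $(\gamma,T)$. Rewards occur only at multiples of $T$, so this means discounting by $\gamma$ once per round.

**Lemma 1 (Forward law preservation).** The pairs $(\mathcal M,X)$ and $(\mathfrak G(\mathcal M),X^{\mathcal G})$ are law equivalent.

Properties (S1) and (S2) give the two identities in (1). The signals also give $\mathsf{max}$ private random bits that it can remember, and condition (R) ensures that these add no power. The proof is in Appendix B.

### 4.2 From ac-POSGs to RPOMDPs

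Following [1], we tag states with the minimizer's action. We also couple the rows, which prevents the environment from conditioning on the hidden state.

**Definition 4 (Backward construction).** For an ac-POSG $\mathcal G$, the RPOMDP $\mathfrak R(\mathcal G)$ has action set $A_{\mathsf{max}}$ and states $(u,b)$, where $u$ is a game state and $b\in A_{\mathsf{min}}$. It starts in the initial game state with an arbitrary tag.

For $b\in A_{\mathsf{min}}$, the kernel $P_b$ moves from $(u,b')$ under action $a$ to $(u',b)$. The probability and reward of this transition are those of $(u,a,u')$ if $u$ belongs to $\mathsf{max}$, and those of $(u,b,u')$ otherwise. Its observations are those of $u'$. Finally,
$$\mathcal P=\operatorname{conv}\{P_b:b\in A_{\mathsf{min}}\}.$$

This RPOMDP has a linear description of polynomial size and satisfies (D).

**Lemma 2 (Backward law preservation).** The pairs $(\mathcal G,X)$ and $(\mathfrak R(\mathcal G),X)$ are law equivalent.

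### 4.3 The umbrella theorem

**Theorem 2 (Umbrella theorem for general polytopes).** Let $\Psi$ be any law-invariant risk measure and $X$ any of the four objectives.

**(a)** For every admissible RPOMDP $\mathcal M$, rectangular or not,
$$\mathsf{Val}_{\mathfrak G(\mathcal M)}(\Psi,X^{\mathcal G})=\mathsf{Val}_{\mathcal M}(\Psi,X).$$

**(b)** For every ac-POSG $\mathcal G$,
$$\mathsf{Val}_{\mathfrak R(\mathcal G)}(\Psi,X)=\mathsf{Val}_{\mathcal G}(\Psi,X).$$

**(c)** Both constructions have polynomial size and are independent of $\Psi$. The backward construction takes polynomial time. The forward construction takes polynomial time for linear descriptions, and polynomial time with an optimization oracle for circuit descriptions.

*Proof.* Let $\mathsf{Val}$ and $\mathsf{Val}'$ be the values of two law equivalent pairs. By (1),
$$\mathsf{Val}'\ge\sup_\sigma\inf_{\pi'}\Psi(\mathcal L_X^{\sigma,\pi'^-})\ge\mathsf{Val},
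\qquad
\mathsf{Val}'\le\sup_{\sigma'}\inf_\pi\Psi(\mathcal L_X^{\sigma'^-,\pi})\le\mathsf{Val}.$$
Lemmas 1 and 2 now give (a) and (b). Part (c) follows from Theorem 1 and the two definitions. ∎

## 5 Complexity Consequences and a Lower Bound

**Corollary 1.** Fix $\Psi$, one of the objectives $\mathsf{Tot}_N$ (with $N$ in the input), $\mathsf{Tot}$ and $\mathsf{LimAvg}$, and either threshold problem. This problem is polynomial-time equivalent across the following classes:

1. admissible RPOMDPs with linear descriptions;
2. ac-POSGs;
3. RPOMDPs whose uncertainty set is the segment between two given kernels.

The same holds for expected discounted reward with a rational discount factor in the input.

*Proof.* Theorem 2 gives the equivalence of the first two classes. The third is contained in the first, by (D). Since $\mathsf{min}$ has two actions in $\mathfrak G(\mathcal M)$, the model $\mathfrak R(\mathfrak G(\mathcal M))$ lies in the third.

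For expected discounted reward, use the rational factor $\beta=1-(1-\gamma)/T$, which satisfies $\beta^T\ge\gamma$. At the end of each round, send the game to an absorbing zero-reward cycle with probability $1-\gamma/\beta^T$. A reward due at time $tT$ then has expected weight $\beta^{tT}(\gamma/\beta^T)^t=\gamma^t$, as before. ∎

The forward reduction of [1] has a further property: *every* strategy of $\mathsf{max}$ faces the same set of laws as some agent strategy, up to scaling. For linear descriptions this is incompatible with polynomial size, even in a rectangular, fully observable model.

Let $\mathcal M_n$ have one action. Its first step leads to an absorbing state $j\in\{0,\dots,n\}$ and earns $j$. All later rewards are zero. The distribution of $j$ ranges over
$$U_n=\{x\in\Delta(\{0,\dots,n\}):x_j\le2^{j-1}x_0\text{ for }1\le j\le n\}.$$
Thus $U_n$ is its set of achievable laws, both for $\mathsf{Tot}_1$ and for $\mathsf{Disc}_\gamma$.

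**Theorem 3 (Lower bound).** Let $\mathcal G$ be an ac-POSG with rational transition probabilities and real rewards. Let its objective be $\mathsf{Tot}_N$ for any $N$, or $\mathsf{Disc}_\beta$ for any real $\beta\in(0,1)$. If the set of laws achievable against some deterministic strategy of $\mathsf{max}$ is $U_n$, then the transition probabilities of $\mathcal G$ take $\Omega(2^n)$ bits to write down.

*Proof.* Fix that strategy. The objective lies in $\{0,\dots,n\}$ almost surely against every opponent. In the discounted case, choose $N$ so that the tail after $N$ moves has absolute value less than $1/2$. In both cases, the objective almost surely equals a fixed function of the first $N$ moves.

On these moves, any strategy of $\mathsf{min}$ is a mixture of deterministic strategies, obtained by sampling its choices at all histories in advance. All their laws belong to $U_n$. Hence each vertex of $U_n$ is attained by a deterministic strategy. Its coordinates therefore lie in $D^{-N}\mathbb Z$, where $D$ is the product of the denominators of the transition probabilities.

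The cone generated by $U_n$ is the cone over a box. So the vertices of $U_n$ are given by $x_j/x_0\in\{0,2^{j-1}\}$ for all $j\ge1$, and their coordinates $x_0$ run through $1,1/2,1/3,\dots,1/2^n$. Every prime up to $2^n$ must divide $D$. Chebyshev's estimate $\sum_{p\le x}\log p=\Omega(x)$ gives $\log D=\Omega(2^n)$. ∎

In particular, $\mathcal M_n$ has no passive simulator of polynomial size. It satisfies (R), so Theorem 2 nevertheless gives it a law equivalent game of polynomial size.

## 6 Related Work

The closest result is the theorem of [1] that we extend. Its predecessor [2] treats $\omega$-regular objectives, also for $(s,a)$-rectangular polytopes. Bovy et al. [3] give game semantics for general uncertainty sets, but the minimizer's action set there is the uncertainty set itself. Under full observation, Chatterjee et al. [4] use one action per vertex, and Asadi et al. [6] discuss the exponential cost of this approach for inequality descriptions.

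Suilen and Pérez [5] avoid vertex enumeration in a polynomial-time equivalence between $s$-rectangular robust MDPs and concurrent games. In their reduction, extra actions of the maximizer enforce the inequalities. That result concerns expected discounted reward under full observation. Theorem 2 preserves whole laws, allows partial observation on both sides, and allows coupling between states that the environment cannot distinguish. We know of no earlier reduction of polynomial size with these properties.

Several of our tools have classical sources. Lemma A.1 is the barycentric spanner construction of Awerbuch and Kleinberg [11]. Repeated spot checks of a streamed certificate come from space-bounded proof systems [12, 13]. Our coin is a jointly controlled lottery in the sense of Aumann and Maschler [14]; see also Lehrer and Sorin [15]. It is implemented with a polynomial Bernoulli factory [16]. Splitting probabilities into fixed pieces is in the spirit of Knuth and Yao [17], and the last step of the strategy translation is Kuhn's argument [18]. The new ingredients are the exact cancellation of undetected errors and a lottery of polynomial size that serves exponentially many secret denominators.

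## 7 Conclusion

The law-preserving equivalence between RPOMDPs and POSGs needs neither rectangularity nor vertex lists. We leave open whether it holds at polynomial size when both (R) and (D) fail. Theorem 3 shows that any such reduction would have to involve the maximizer. We also leave open whether the game's discount factor can be kept rational for risk measures other than expectation. Static uncertainty, where one kernel is chosen for the entire play, is not covered by our results.

## Overview of the Appendix

Appendix A proves Theorem 1. It constructs well-conditioned coordinates (A.1), a jointly controlled coin (A.2), an encoding of vertices (A.3), and a procedure that cancels errors (A.4). These are assembled in A.5. Appendix B proves Lemmas 1 and 2.

## A Proofs for Section 3

Let $n\ge1$ be the width of the input $k$ of $\Phi$, so that each point of $V$ has a common denominator at most $2^n$. Let $d$ be the dimension of the linear span of $\mathcal P$. We treat the *general case* and *case (D)* together. All constructions below take polynomial time, and only Lemma A.1 uses the oracle.

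### A.1 Coordinates

**Lemma A.1.** One can compute linearly independent $v_1,\dots,v_d\in V$ such that every $P\in\mathcal P$ satisfies
$$P=\sum_j\lambda_j(P)v_j,\qquad \sum_j\lambda_j(P)=1,\qquad|\lambda_j(P)|\le2.$$

*Proof.* Given independent points of $V$, maximize and minimize each member of a basis of the linear functions vanishing on them. This either finds a point outside their span or shows that they span $\mathcal P$. We thus obtain a basis $v_1,\dots,v_d$.

Fix $d$ coordinates onto which the span projects bijectively. While the oracle finds $v\in V$ and $j$ with $|\lambda_j(v)|>2$, replace $v_j$ by $v$. Each replacement more than doubles the absolute determinant of the basis in these coordinates. This determinant stays in $[2^{-nd},d!]$, so there are polynomially many replacements. The final bound extends from $V$ to $\mathcal P$ by convexity. Comparing row sums gives $\sum_j\lambda_j(P)=1$. ∎

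Define the *center* $C=\frac1d\sum_jv_j\in\mathcal P$. Then
$$P\le2dC\quad(P\in\mathcal P),\qquad |v_j-C|\le dC.\tag{2}$$

### A.2 A jointly controlled coin

This subsection is needed only in the general case. We identify a bit string $h_1\cdots h_n$ with $h=\sum_jh_j2^{-j}\in[0,1)$, and similarly for $g$.

**Lemma A.2.** There is a program of size polynomial in $n$ with the following behavior. It reads signals $g_1,\dots,g_n$ interleaved with bits $h_1,\dots,h_n$ of $\mathsf{min}$, then a bit $y$ of $\mathsf{max}$ and a bit $z$ of $\mathsf{min}$. It outputs a bit, which equals $1$ with probability exactly $1/(4-2h)$ in each of these situations:

1. $h,z$ are fixed, $g$ is uniform, and $y=1$ with probability $1/(2-g)$;
2. $h,g,y$ are fixed, and $z=1$ with probability $1/(2-h)$.

*Proof.* Put $L=n+1$, $\rho=1/(2-h)$ and $\zeta=2^n\cdot\mathbf 1[g=h\text{ and }y=1]$. The program can determine $\zeta$ with one equality flag. We make it output $1$ with probability
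$$\varphi=\frac12\Bigl[\sum_{j=0}^{L-1}2^{-j-1}h^j+(h/2)^L\bigl(z+\zeta-(2-h)z\zeta\bigr)\Bigr].$$
The geometric series gives $\rho=\sum_{j<L}2^{-j-1}h^j+(h/2)^L\rho$. Hence
$$\varphi=\frac\rho2-\frac{(h/2)^L}{2\rho}(z-\rho)(\zeta-\rho).$$
In the first situation, $z$ is fixed and $\mathbb E\zeta=\rho$. In the second, $\zeta$ is fixed and $\mathbb Ez=\rho$. Either way, $\mathbb E\varphi=\rho/2$, as required.

It remains to implement $\varphi$ without storing $h$. Let $\xi_1,\dots,\xi_{L+1}$ be independent bits of mean $h$. Then $\varphi$ is the expectation of
$$\frac12\Bigl[\sum_{j=0}^{L-1}2^{-j-1}\xi_1\cdots\xi_j+2^{-L}\xi_1\cdots\xi_L\bigl(z+\zeta-(2-\xi_{L+1})z\zeta\bigr)\Bigr].\tag{3}$$
Inside the brackets, the sum lies in $[1/2,1]$ and the last term lies in $[-1/2,1/2]$. So (3) lies in $[0,1]$. Its conditional expectation given $\sum_j\xi_j=m$ is obtained by replacing each product of $j$ distinct bits by $\binom mj/\binom{L+1}j$. It therefore suffices to sample $m$ and output $1$ with this conditional expectation as the probability.

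To sample $m$, compare $L+1$ independent uniform $n$-digit fractions with $h$, starting from the most significant digit. Store only how many are still tied with $h$ and how many are already smaller. At each digit, the number that remain tied is binomial with parameter $1/2$. The other previously tied fractions become smaller if the digit of $h$ is $1$, and larger otherwise. The final number of smaller fractions has the law of $m$. This uses $O(n^2)$ states per layer. ∎

### A.3 Encoding vertices

A *word* has a fixed polynomial number of letters, each from its own alphabet of polynomial size. In the general case, its first $n$ letters are the bits of $h$, and we put $p(w)=1/(4-2h)$. In case (D), we put $p(w)=1$. A *test* is an integer-valued function of the word that a deterministic automaton of polynomial size computes in one pass.

**Lemma A.3.** One can construct a word format and

- kernels $Q_0(w),Q_1(w)$, each row of which is sampled by choosing a position from a fixed distribution and copying the letter there;
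- tests $\tau_1,\dots,\tau_M$ and rational matrices $G_1,\dots,G_M$ with zero row sums;
- a positive integer $K$;

such that $M$ and $K$ are polynomially bounded and the following holds. Put
$$Q(w)=p(w)Q_1(w)+(1-p(w))Q_0(w),\qquad \widehat Q(w)=Q(w)+p(w)\sum_j\tau_j(w)G_j.$$

- **(E1)** $|\tau_j(w)G_j|\le KC$ for all $w$ and $j$.
- **(E2)** $C+\varepsilon(\widehat Q(w)-C)\in\mathcal P$ for all $w$ and $0\le\varepsilon\le1/K$.
- **(E3)** If all tests vanish on $w$, then $Q(w)\in\mathcal P$.
- **(E4)** Every vertex of $\mathcal P$ equals $Q(w)$ for a word on which all tests vanish.

*Proof.* Write $p=q/k$. In case (D), take $q=k=D$ and $D_1=D$. In the general case, take
$$q=2^{n-1},\qquad k=2^n(2-h),\qquad D_1=2^{2n+2}.$$
Then $k$ ranges over the integers in $(2^n,2^{n+1}]$. In both cases, $q\le k\le4q$.

*Step 1: splitting a vertex.* We claim that for each vertex $v$ we can choose $k$ with $kv$ integral, and kernels $Q_0,Q_1$, such that
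$$v=pQ_1+(1-p)Q_0,\qquad D_1Q_b\text{ is integral},\qquad Q_b\le8dC\quad(b=0,1).\tag{4}$$
In case (D), take $Q_0=Q_1=v$.

In the general case, the denominator of $v$ has a multiple $k$ in $(2^n,2^{n+1}]$. Round the entries of $v$ up to multiples of $2^{-n-3}$. Then lower positive entries in steps of $2^{-n-3}$ until each row sums to $1$. Call the result $Q_0$. Nonzero entries of $v$ are at least $2^{-n-1}$, so $Q_0\le\frac54v$. Since $1-p\le\frac34$, the matrix
$$Q_1=\frac{v-(1-p)Q_0}{p}=\frac{kv-(k-q)Q_0}{q}$$
is a kernel. It has denominator $D_1$ and is at most $4v$. Now (2) gives (4).

*Step 2: the samplers.* Split $D_1$ into pieces by setting $B_t=\lceil D_t/|S|\rceil$ and $D_{t+1}=D_t-B_t$, until the remainder is zero. There are $O(1+|S|\log D_1)$ pieces.

Every nonnegative integer vector on $S$ with sum $D_1$ can be obtained by assigning the pieces to coordinates. Indeed, when the unfilled amounts sum to $D_t$, one of them is at least $B_t$.

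For each $b\in\{0,1\}$, row $i$ and piece $t$, give the word a letter from the alphabet
$$\{s\in S:B_t/D_1\le8d\,C(i,s)\}.$$
Let $Q_b(w)(i,s)$ be the sum of $B_t/D_1$ over those pieces whose letter is $s$. This is a kernel for every word. All kernels in (4) can be represented in this way, which also shows that the alphabets are nonempty.

*Step 3: a point in the affine hull.* Choose a positive integer $\Lambda$ of polynomial bit length such that each $\Lambda\lambda_j$ is the restriction of a linear form with integer coefficients. Choose $H$ with $8q\Lambda<2^H\le16q\Lambda$. Add integers $\ell_1,\dots,\ell_d$ to the word, each written as the difference of two $H$-bit numbers. Define
$$\mu_j=\frac{\ell_j}{k\Lambda},\qquad Q^*(w)=C+\sum_j\mu_j(v_j-C).$$
For every word, $|\mu_j|\le16$. If $\bar\mu$ is the average of the $\mu_j$, then
$$C+\varepsilon(Q^*(w)-C)=\sum_j\Bigl(\frac1d+\varepsilon(\mu_j-\bar\mu)\Bigr)v_j\in\mathcal P
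\qquad\Bigl(0\le\varepsilon\le\frac1{32d}\Bigr).\tag{5}$$
For a vertex $v$ and $k$ as in Step 1, the numbers $\ell_j=k\Lambda\lambda_j(v)$ are integers of absolute value at most $8q\Lambda$. With this choice, $Q^*(w)=v$.

*Step 4: expressing the error through tests.* The matrix
$$F(w)=\frac{Q^*(w)-Q(w)}{p}=\frac kq\bigl(C-Q_0(w)\bigr)+Q_0(w)-Q_1(w)+\sum_j\frac{\ell_j}{q\Lambda}(v_j-C)$$
has zero row sums. The factor $k/q$ is either $1$ or $4-\sum_j2^{1-j}h_j$. Expanding an entry without collecting terms gives
$$F(w)(i,s)=\sum_{\nu=1}^m\alpha_\nu\chi_\nu(w),\qquad|\alpha_\nu|\le32d\,C(i,s).$$
Here the $\alpha_\nu$ are fixed rationals, and each $\chi_\nu(w)\in\{0,1\}$ depends on at most two letters. The bound follows from the alphabets in Step 2, the choice of $H$, and (2). By padding with zeros, we use the same polynomially bounded $m\ge1$ for every entry.

Fix an entry whose coefficients are not all zero. Write $\alpha_\nu=a_\nu/\Theta$ with integers $a_\nu$ and $\Theta>0$. Choose $J$ with $2^{J-1}\le\max_\nu|a_\nu|<2^J$, and expand
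$$a_\nu=\sum_{l<J}a_{\nu,l}2^l,\qquad a_{\nu,l}\in\{-1,0,1\}.$$
Add letters $\tilde\chi_\nu\in\{0,1\}$ and carry letters $\kappa_1,\dots,\kappa_{J-1}\in\{-m,\dots,m\}$. Put $\kappa_0=\kappa_J=0$. Introduce the tests
$$\chi_\nu(w)-\tilde\chi_\nu\quad\text{with weight }\alpha_\nu\qquad(1\le\nu\le m),$$
$$\sum_\nu a_{\nu,l}\tilde\chi_\nu+\kappa_l-2\kappa_{l+1}\quad\text{with weight }2^l/\Theta\qquad(0\le l<J).$$
Each is computed by remembering at most three letters or a running sum. Its absolute value is at most $4m$, and its weight has absolute value at most $32d\,C(i,s)$. The carries telescope, so for *every* word the weighted sum of these tests is $F(w)(i,s)$.

If $F(w)(i,s)=0$, all these tests vanish for the choice
$$\tilde\chi_\nu=\chi_\nu(w),\qquad \kappa_l=2^{-l}\sum_{l'<l}2^{l'}\sum_\nu a_{\nu,l'}\chi_\nu(w).$$
Each $\kappa_l$ has absolute value at most $m$. It is an integer, because the sum over all digits is zero and the omitted terms are multiples of $2^l$. The formula also gives $\kappa_0=\kappa_J=0$.

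To a test of weight $\omega$ belonging to the entry $(i,s)$, attach the matrix $G$ that is zero outside row $i$ and has
$$G(i,s')=\omega\bigl(\mathbf 1[s'=s]-C(i,s')\bigr).$$
Its rows sum to zero. Also $|G|\le32dC$, since $|\omega|\le32d\,C(i,s)\le32d$. Summing over all entries and their tests gives
$$\sum_j\tau_j(w)G_j(i,s')=F(w)(i,s')-C(i,s')\sum_sF(w)(i,s)=F(w)(i,s').$$
Hence $\widehat Q=Q^*$. With $K=128dm$, property (E1) holds, and (E2) follows from (5).

*Step 5: membership.* A circuit of polynomial size can read the letters determining $Q(w)$, together with further inputs $(k',W,y)$, and check that
$$k'\ge1,\qquad k'Q(w)=W,\qquad\Phi(k',W,y)=1.$$
Add letters for the bits of these inputs and for the values of all gates. Add a $0/1$ test for each gate that vanishes exactly when the gate is consistent, and one that vanishes exactly when the output is $1$. Attach the zero matrix to these tests.

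If all tests vanish, then $Q(w)\in V$, which proves (E3). For a vertex $v$, Steps 1–3 give letters with $Q(w)=Q^*(w)=v$, so $F(w)=0$. The letters of Steps 4 and 5 can then be chosen to make all tests vanish. This proves (E4). ∎

### A.4 Cancelling the error

Put
$$\eta=\frac1{2MK},\qquad R=\eta^{-2},\qquad\theta=(1-\eta)^R.$$
Then $R$ is a polynomially bounded integer, and $\theta\le1/(1+R\eta)\le\eta$.

The following procedure is given a row $i$ and reads words $w_0,\dots,w_R$. All its draws are from row $i$ of the indicated kernel. For now, suppose that each word $w$ comes with an independent coin $b$ of mean $p(w)$. We use two operations on a word.

- A *sample* is a draw from $Q_b(w)$.
- A *$(j,\varepsilon)$-repair*, for $0\le\varepsilon\le\eta$, is a draw from
$$C+b\,\frac{\varepsilon M}{1-\varepsilon}\,\tau_j(w)G_j.$$
This is a kernel by (E1), because $\varepsilon M/(1-\varepsilon)\le1/K$.

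**The procedure.** While reading $w_0$, take a sample $s$. Independently choose a uniform test index $j_0$, evaluate $\tau_{j_0}(w_0)$, and take a $(j_0,\theta)$-repair $s^\circ$. Continue in one of two branches.

- *If $\tau_{j_0}(w_0)=0$.* For $t=1,\dots,R$, do the following. With probability $\eta$, replace $s$ by a sample from $w_t$. Otherwise choose a uniform index $j$, and if $\tau_j(w_t)\ne0$, replace $s$ by a $(j,\eta)$-repair from $w_t$. At the end, output $s$.
- *If $\tau_{j_0}(w_0)\ne0$.* Evaluate an independent uniform test on each of $w_1,\dots,w_R$. If any result is nonzero, output a draw from $C$. Otherwise output $s$ with probability $\theta$, and $s^\circ$ with probability $1-\theta$.

The first branch corrects each later sample as it is taken. However, the initial sample may survive to the end. The second branch cancels the error caused by this survival.

**Lemma A.4.** For all words $w_0,\dots,w_R$, the output kernel belongs to $\mathcal P$. If every word is the encoding of the same vertex $v$ given by (E4), the output kernel is $v$.

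*Proof.* Let $f(w)$ be the fraction of tests that are nonzero on $w$. Let $\operatorname{cone}\mathcal P$ be the set of nonnegative combinations of points of $\mathcal P$. We first show that
$$E_\varepsilon(w):=\varepsilon\widehat Q(w)+(1-\varepsilon)f(w)C\in\operatorname{cone}\mathcal P\qquad(0\le\varepsilon\le\eta).\tag{6}$$
If $f(w)=0$, then $\widehat Q(w)=Q(w)\in\mathcal P$ by (E3). Otherwise put $a=\varepsilon+(1-\varepsilon)f(w)$, so that $a\ge f(w)\ge1/M$. Then
$$E_\varepsilon(w)=a\Bigl(C+\frac\varepsilon a\bigl(\widehat Q(w)-C\bigr)\Bigr),$$
and (E2) applies because $\varepsilon/a\le\eta M\le1/K$.

Write $f_t=f(w_t)$ and $u=\prod_{t=1}^R(1-f_t)$.

*The first branch.* At word $w_t$, the stored value is kept with probability $(1-\eta)(1-f_t)$, independently of that value and of the row. Averaging over the coin, the replacements contribute
$$\eta Q(w_t)+\frac{1-\eta}M\sum_{j:\,\tau_j(w_t)\ne0}\Bigl(C+p(w_t)\frac{\eta M}{1-\eta}\tau_j(w_t)G_j\Bigr)=E_\eta(w_t).$$
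By induction on $t$ and (6), the output kernel conditional on this branch is
$$\theta u\,Q(w_0)+E\qquad\text{for some }E\in\operatorname{cone}\mathcal P.$$
The branch is taken with probability $1-f_0$.

*The second branch.* All later tests vanish with probability $u$. The decision whether to output $s$, $s^\circ$ or a draw from $C$ is independent of the coin of $w_0$. The unconditional contribution of this branch is therefore
$$\frac1M\sum_{j:\,\tau_j(w_0)\ne0}\Bigl[(1-u)C+u\theta Q(w_0)+u(1-\theta)C+u\theta M\,p(w_0)\tau_j(w_0)G_j\Bigr],$$
which equals
$$f_0(1-\theta u)C+f_0\theta u\,Q(w_0)+\theta u\bigl(\widehat Q(w_0)-Q(w_0)\bigr).$$

*The total.* When we add the two contributions, the terms in $Q(w_0)$ cancel. The output kernel is
$$\theta u\,\widehat Q(w_0)+(1-\theta u)f_0C+(1-f_0)E=E_{\theta u}(w_0)+(1-f_0)E.$$
Since $\theta u\le\eta$, this lies in $\operatorname{cone}\mathcal P$ by (6). Its rows sum to $1$, so it lies in $\mathcal P$.

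If all words encode $v$ as in (E4), no test is ever nonzero. The output is then a sample from one of the words, chosen independently of the coins, and its kernel is $v$. ∎

### A.5 Proof of Theorem 1

*The program.* Player $\mathsf{min}$ enters each letter in binary. We decode by a fixed surjection onto its alphabet, so every bit string represents a word. In case (D), all coins equal $1$. In the general case, we obtain the coin of each word by running Lemma A.2 on its first $n$ letters, with fresh $g$, $y$ and $z$. The bit $z$ is not part of the word.

The simulator runs $d$ consecutive copies of the procedure of A.4 on the same row. After each copy, $\mathsf{min}$ enters a selector bit. The simulator returns the output of the first copy whose selector is $1$, or of the last copy if there is none.

*Size.* At any time, the program stores the row, its position, the current letter, at most three candidate outputs, one piece index, one test index with the state of its automaton, the state of the coin program, and a constant number of flags. These are constantly many registers, each with polynomially many values. The program has polynomial length. All its probabilities, including $\theta$, have polynomial bit length. In case (D), it is passive.

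*Property (S1).* In every coin, let $\mathsf{max}$ play $y=1$ with probability $1/(2-g)$. Fixing all bits of $\mathsf{min}$ fixes the words and the selected copy. By Lemma A.2(1), the coins have means $p(w)$. They are independent, since they use disjoint signals and independent randomness. Lemma A.4 shows that the output kernel lies in $\mathcal P$.

*Property (S2).* The polytope $\mathcal P$ has affine dimension $d-1$. By Carathéodory's theorem, any $P\in\mathcal P$ is a convex combination $\sum_{j=1}^d\alpha_jv^{(j)}$ of vertices. In copy $j$, let $\mathsf{min}$ deterministically enter $R+1$ copies of the word for $v^{(j)}$ from (E4). It sets each bit $z$ to $1$ with probability $1/(2-h)$. It sets selector $j$ to $1$ with probability $\alpha_j/(\alpha_j+\dots+\alpha_d)$, arbitrarily if the denominator is zero.

These choices are independent, so they form a plan, and copy $j$ is selected with probability $\alpha_j$. For any fixed signals and bits of $\mathsf{max}$, Lemma A.2(2) gives independent coins with the required means. By Lemma A.4, the output kernel is $\sum_j\alpha_jv^{(j)}=P$. ∎

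## B Proofs for Section 4

### B.1 Proof of Lemma 1

The states at the starts of rounds determine a play of $\mathcal M$, which we call the *projection* of the game play.

**Returns.** The reward $r_t$ of the projection is paid as $cr_t$ at time $(t+1)T$. Hence $X^{\mathcal G}$ equals $X$ evaluated on the projection. For the two total objectives this is immediate. For discounting, it follows from
$$(\gamma^{1/T})^{(t+1)T}\cdot\gamma^{-1}=\gamma^t.$$
For the average, the first $m$ game rewards have mean $\frac Tm\sum_{t<t(m)}r_t$, where $t(m)=\lfloor(m-1)/T\rfloor$. The rewards are bounded, $t(m)$ runs through all natural numbers, and $Tt(m)/m\to1$. So the lower limits agree.

It remains to prove the identities (1) for the distribution of the projected play. It is enough to compare the probabilities of finite prefixes.

**The first identity.** Let $\sigma^+$ choose the action at the start of each round by applying $\sigma$ to the observations of the projection. Within the round, it follows the plan from (S1).

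Let $\pi'$ be any strategy of $\mathsf{min}$. Its observation history is determined by the environment history $h$ of the projection and the position within the round. For each $h$, it therefore defines a product distribution on the bits of that round. Let $\pi'^-(h)$ be the resulting output kernel against the plan from (S1). By (S1) and convexity, $\pi'^-(h)\in\mathcal P$.

Condition on the entire game prefix up to the start of round $t$. The next action has distribution $\sigma(h^{\mathsf a}_t)$. Given that action $a$, the next state has distribution $\pi'^-(h^{\mathsf e}_t)((s_t,a),\cdot)$. By induction on $t$, the projection has the law induced by $(\sigma,\pi'^-)$.

**The second identity.** After the environment history $h$, let $\pi^+$ follow the plan from (S2) for the kernel $\pi(h)$.

Let $\sigma'$ be any strategy of $\mathsf{max}$. Draw the sequence $\omega$ of all signals in advance. For fixed $\omega$, the choices of $\sigma'$ at the starts of rounds define an agent strategy $\sigma_\omega$. Within a round, $\mathsf{max}$ observes only signals. Given the past and $\omega$, its bits are therefore independent of the bits of $\mathsf{min}$ and of the program's internal randomness. By (S2), conditionally on $\omega$, the projection has the law induced by $(\sigma_\omega,\pi)$.

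If the simulator is passive, there are no signals, and this already defines $\sigma'^-$. Otherwise (R) holds. An agent history $h=o_1\cdots o_t$ then determines the actions $a_0,\dots,a_{t-1}$. Define
$$W_\omega(h)=\prod_{j<t}\sigma_\omega(o_1\cdots o_j)(a_j),
\qquad
\sigma'^-(h)(a)=\frac{\mathbb E_\omega[W_\omega(h)\,\sigma_\omega(h)(a)]}{\mathbb E_\omega[W_\omega(h)]},$$
with an arbitrary choice when the denominator is zero. This definition does not involve $\pi$.

The product of the action probabilities of $\sigma'^-$ along $h$ telescopes to $\mathbb E_\omega W_\omega(h)$. Under $(\sigma_\omega,\pi)$, a prefix with agent history $h$ has probability $W_\omega(h)$ times a product of transition probabilities that does not depend on $\omega$. Averaging over $\omega$ therefore gives its probability under $(\sigma'^-,\pi)$. ∎

### B.2 Proof of Lemma 2

The kernels $P_b$ have disjoint supports, so $\mu\mapsto\sum_b\mu(b)P_b$ is a bijection from $\Delta(A_{\mathsf{min}})$ onto $\mathcal P$. Apart from the constant initial observation, both models give each player the same observation histories. The length of a history determines whose turn it is in $\mathcal G$.

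Map a game strategy to an RPOMDP strategy by using this bijection and making a fixed arbitrary choice on the opponent's turns. Map an RPOMDP strategy back by discarding its choices on those turns. The discarded choices affect neither the next game state, nor the observations, nor the reward. On a player's own turn, these have the same conditional distribution in both models, by Definition 4.

By induction, corresponding profiles induce the same joint law of game states and rewards. This gives both identities in (1). ∎
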